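\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ev}{\mathcal{E}}

\begin{document}

\title{Poisson Approximation for Frequent Itemsets \\ under Swap Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kirsch et al.\ assess the significance of frequent itemsets through a Poisson approximation for their number in a random dataset with independent items. They suggest that the approach might extend to swap randomization, the null model that preserves every item count and every transaction length. We prove such an extension, with no regularity assumption on these margins. For every itemset size $k\ge2$ and every support threshold $s\ge2$, the number of frequent $k$-itemsets is within variation distance $C_k((\ell b_1)^{\gamma}+\sqrt{b_2})$ of a Poisson variable. Here $\ell$ is the maximum transaction length, $\gamma$ is a small positive absolute constant, and $b_1,b_2$ are the usual Chen-Stein sums over \emph{overlapping} itemsets, computed in the swap model. Disjoint itemsets are dependent in this model, but they do not enter the bound. The factor $\ell$ cannot be replaced by $o(\ell)$, and $s\ge2$ is necessary. The main tool is an Efron-Stein type inequality, with constants independent of the margins, for local functions of items that lie in groups of $\Omega(\ell)$ items of comparable count.
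\end{abstract}

\section{Introduction}

An itemset is \emph{frequent} in a transactional dataset if its \emph{support}, the number of transactions containing it, reaches a given threshold. Some itemsets are frequent by chance, so the output of a mining algorithm must be compared with its output on random data.

Kirsch, Mitzenmacher, Pietracaprina, Pucci, Upfal and Vandin \cite{KMPPUV} made this comparison rigorous for datasets in which items occur independently. They showed that the number of frequent $k$-itemsets is approximately Poisson at high supports, and they built a test on this fact. The independent model, however, ignores the lengths of the transactions, and a mixture of long and short transactions is enough to inflate supports. Gionis et al.\ \cite{GMMT} had proposed a model without this weakness, in which both the item counts and the transaction lengths are held fixed. Section~1.1 of \cite{KMPPUV} raises the possibility of adapting the Poisson technique to that model. In this paper we carry out the adaptation.

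\subsection{The model}\label{sec:model}

A dataset of $t$ transactions on $n$ items is a $t\times n$ zero-one matrix. Its \emph{margins} are the transaction lengths $r_1,\dots,r_t$ (row sums) and the item counts $c_1\ge\dots\ge c_n\ge1$ (column sums). We put $\ell=\max_i r_i$. Under \emph{swap randomization}, the random dataset $A$ is uniform among all zero-one matrices with these margins. We write $A_j$ for the set of rows that contain item $j$.

Fix $k\ge2$. We allow the threshold to vary with the itemset, so that itemsets of rare items can also be assessed. Partition $\{1,\dots,n\}$ into $R$ intervals, called \emph{bands}. Each $k$-itemset $X$ receives an integer threshold $s_X\ge2$ that depends only on the number of items of $X$ in each band. Classical mining with a single threshold is the case $R=1$.

Let $Z_X$ indicate that $X$ has support at least $s_X$ in $A$. Put $p_X=\E[Z_X]$, $Q=\sum_XZ_X$ and $\lambda=\E[Q]$. As in \cite{KMPPUV}, define
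\[
b_1=\sum_{X\cap X'\ne\emptyset}p_Xp_{X'},\qquad
b_2=\sum_{X\cap X'\neq\emptyset,\ X\ne X'}\E[Z_XZ_{X'}],
\]
where the sums are over ordered pairs of $k$-itemsets. We denote the Poisson law of mean $\lambda$ by $\Po(\lambda)$ and variation distance by $\|\cdot\|$.

\subsection{The effect of fixing the margins}\label{sec:example}

With independent items, $Z_X$ is independent of all itemsets disjoint from $X$, and the Chen-Stein method \cite{AGG} gives $\|\Law(Q)-\Po(\lambda)\|\le b_1+b_2$. Under swap randomization this independence is lost, and the inequality is false.

For example, let every item have count $s$. Take $s-1$ transactions of length $n$, one of length $k$, and $n-k$ of length one. Every such dataset has exactly one $k$-itemset of support $s$. At threshold $s$ we therefore have $b_1\le k^2/n$ and $b_2=0$, while $\|\Law(Q)-\Po(1)\|=1-1/e$.

For $s\ge2$ this example has $\ell=n$. Thus, for any $f(\ell)=o(\ell)$, the condition $f(\ell)b_1+b_2\to0$ does not imply Poisson approximation. For $s=1$ it has $\ell=k$, so at that threshold even $\ell b_1+b_2\to0$ does not suffice.

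\subsection{Our Results}

We show that for $s\ge2$ the condition $\ell b_1+b_2\to0$ always suffices. More precisely, for all margins and all thresholds as in Section~\ref{sec:model},
\[
\|\Law(Q)-\Po(\lambda)\|\le C_k\left((R\ell b_1)^{\gamma}+\sqrt{b_2}\right)
\]
(Theorem~\ref{thm:main}). No relation between $t$ and $n$ is required, the item counts may be arbitrarily skewed, and neither the thresholds nor $\lambda$ need be bounded.

For pairs of items in transactions of equal length, with one band for each distinct item count, the term $\sqrt{b_2}$ can be dropped (Theorem~\ref{thm:pairs}). In that setting, the number of pairs of support at least two that pass a Bonferroni cutoff is asymptotically Poisson whenever $R\ell=o(n)$. This condition can be read off the margins.

The proof has two parts. The first applies to general local statistics. We partition the items into blocks and condition on the number of items that each transaction has in each block. The blocks then become independent, so the Chen-Stein method applies, but with a random mean. To show that this mean is concentrated we prove a variance inequality whose constant depends only on $k$ (Theorem~\ref{thm:var}). It rests on a coupling in which a unit change of the transaction lengths alters, on average, only $O(1)$ entries in the columns of interest (Theorem~\ref{thm:coupling}).

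The second part shows that the conditioning reveals little about which itemsets are frequent. Roughly, if resampling a block is likely to preserve a frequent itemset, then it may also create two overlapping ones, and this is charged to $b_2$ (Lemma~\ref{lem:block}). The assumption $s_X\ge2$ is used only here.

Our constants are far too weak to give numerical guarantees on benchmark datasets, and we report no experiments.

\subsection{Related Work}

The closest result is Theorem~1 of \cite{KMPPUV}, quoted in Section~\ref{sec:example}. Under swap randomization, frequent itemsets have been assessed by sampling random datasets \cite{GMMT,HPG}. Fu, Qin and Wang \cite{FQW} recently proved that the swap chain used for this purpose mixes in polynomial time for all margins. For sums of local functions, a direct application of their Poincar\'e inequality loses factors polynomial in the dimensions, whereas we can afford only a constant. Sharp Poincar\'e inequalities are known for sparse regular margins \cite{TY}.

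In graph terms, $Q$ counts $k$-sets with many common neighbors in a random bipartite graph with given degrees. Subgraph probabilities in such graphs are estimated by switchings, under conditions on the degrees \cite{McKay,LMT}. Angel, van der Hofstad and Holmgren \cite{AHH} give Poisson approximations for multiple edges in the configuration model, an analogue of the case $\ell=k=s=2$. Isaev and Zhukovskii \cite{IZ} find the law of the maximum number of common neighbors of two vertices in dense random regular graphs, by means of asymptotic enumeration. Our results do not cover that dense regime, but they need neither regularity nor an enumeration formula. We know of no earlier Poisson approximation for $Q$ with general margins and unbounded thresholds.

Several of our tools are borrowed. We use the negative dependence theory of Borcea, Br\"and\'en and Liggett \cite{BBL}, and Lemma~\ref{lem:line}(b) is an instance of stochastic covering \cite{PP}. Lemma~\ref{lem:light} is a switching estimate in the style of \cite{McKay}. The first phase of our coupling follows the recursive coupling of Chen and Gu \cite{CG} for $b$-matchings. With exact degrees that recursion can run for a long time, and our second phase serves to stop it. The passage from couplings to spectral gaps of block dynamics is also an established technique; see, e.g., \cite{Chen,CCZ}.

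\subsection{Organization of the Paper}

Section~\ref{sec:stein} develops the Chen-Stein method for fixed margins. Section~\ref{sec:poisson} proves the Poisson approximation for frequent itemsets. Section~\ref{sec:test} derives a significance test, and Section~\ref{sec:concl} lists some open problems.

\section{The Chen-Stein Method with Fixed Margins}\label{sec:stein}

\subsection{The law of a single row or column}

We call rows and columns \emph{lines}. Let $G$ be a set of cells and $d$ an integer vector indexed by the lines. Let $\Omega(G,d)$ be the set of zero-one matrices that vanish outside $G$ and have line sums $d$. If it is nonempty, we call $d$ \emph{feasible} and write $\mu(G,d)$ for the uniform law on it. A column is \emph{full} if all its cells are in $G$. The unit vector of a line $v$ is $e_v$.

Two feasible vectors are \emph{adjacent} if $\|d-d'\|_1=2$. They then differ by one at two lines, which we call the \emph{defects}. The two differences have the same sign if one defect is a row and the other a column, and opposite signs otherwise.

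A polynomial is \emph{stable} if it has no zero with all variables in the open upper half-plane. Elementary symmetric polynomials are stable. Products, partial derivatives, identification of variables and substitution of real values all preserve stability, unless the result is zero \cite{Wagner}. If a random set $S$ has a stable generating polynomial $\E[\prod_{i\in S}z_i]$, then $S$ is negatively associated: increasing functions of disjoint sets of coordinates have nonpositive covariance \cite[Theorem~4.9]{BBL}.

\begin{lemma}\label{lem:line}
Let $d,d'$ be feasible for $G$, and let $S(v)$ be the set of positions of the ones in line $v$.
\begin{enumerate}
\item[(a)] Under $\mu(G,d)$, the generating polynomial of $S(v)$ is stable. For every fixed set $T$, the variable $|S(v)\cap T|$ is distributed as a sum of independent Bernoulli variables.
\item[(b)] If $d,d'$ are adjacent and $d(v)=d'(v)+1$, then the two laws of $S(v)$ can be coupled so that the first set consists of the second and one more element.
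\item[(c)] If $\|d-d'\|_1=2q$, then $d$ and $d'$ are joined by $q$ steps between adjacent feasible vectors, all lying coordinatewise between $d$ and $d'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By symmetry, let $v$ be a column. For $j\ne v$, let $P_j$ be the elementary symmetric polynomial of degree $d(j)$ in the variables $y_i$ with $(i,j)\in G$. Up to a nonzero constant, the generating polynomial of $S(v)$ is the coefficient of $\prod_iy_i^{d(i)}$ in
\[
\prod_{j\neq v}P_j(y)\prod_{i:(i,v)\in G}(1-z_iy_i),
\]
since all terms of this coefficient carry the same sign $(-1)^{d(v)}$. Every factor is stable, and a coefficient is extracted by differentiating and substituting zero. This proves stability. Now set $z_i=z$ on $T$ and $z_i=1$ elsewhere. The resulting polynomial has only real roots, which gives the second claim.

(b) View $G$ as a bipartite graph, and let $v'$ be the other defect. If $v$ and $v'$ are on the same side, add a path $v,x,v'$. Otherwise add a path $v,x,y,v'$. Prescribe degree one at the new vertices and degrees $\max(d,d')$ at the old ones. In a uniform subgraph with these degrees, the restriction to $G$ has law $\mu(G,d')$ given $x\in S(v)$, and law $\mu(G,d)$ given $x\notin S(v)$. By (a) and negative association, $S(v)$ is stochastically larger under $d$ than under $d'$. Strassen's theorem gives a coupling with inclusion, and the sizes differ by one.

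(c) Take $A\in\Omega(G,d)$ and $A'\in\Omega(G,d')$. Orient the edges of $A\setminus A'$ from rows to columns, and those of $A'\setminus A$ the other way. This digraph decomposes into cycles and $q$ paths, each leading from a vertex of positive net outflow to one of negative net outflow. Starting from $A$, flip the entries along these paths, one path at a time.
\end{proof}

\begin{lemma}\label{lem:light}
Let $d$ be feasible for $G$, with row sums at most $\ell$. Suppose that column $j$ is full and that there are $51\ell$ other full columns $h$ with $d(h)\ge d(j)/2$. Then $\Pr(A_{aj}=1)\le1/24$ under $\mu(G,d)$, for every row $a$.
\end{lemma}

\begin{proof}
Suppose $A_{aj}=1$. Count the cells $(i,h)$ in those $51\ell$ columns for which $A_{ih}=1$ and $A_{ah}=A_{ij}=0$. There are at least $50\ell\,d(j)/2-\ell\,d(j)=24\ell\,d(j)$ of them. Each defines a swap on rows $a,i$ and columns $j,h$, which produces a matrix with a zero in cell $(a,j)$. Any such matrix is produced at most $\ell\,d(j)$ times.
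\end{proof}

\subsection{A coupling of bounded cost}

A \emph{group} is a set of columns whose counts $c_j$ are within a factor of two of one another. Fix a family of disjoint groups, and call their columns \emph{grouped}. Nothing is assumed about the other columns. Let $\rho(A,A')$ be the number of entries in grouped columns at which $A$ and $A'$ differ. For two laws on matrices, let $W$ be the least expectation of $\rho$ over all couplings. It satisfies the triangle inequality.

\begin{theorem}\label{thm:coupling}
Suppose that every group has at least $104\ell$ columns. Let $\mu,\mu'$ be the uniform laws for feasible margins $(r,c)$ and $(r',c)$, with all row sums at most $\ell$. Then $W(\mu,\mu')\le4\|r-r'\|_1$.
\end{theorem}

\begin{proof}
For a set $D$ of grouped columns, let $F(D)$ consist of the grouped columns outside $D$ whose group has at most half of its columns in $D$. At most $2|D|$ grouped columns lie outside $F(D)$. Each column of $F(D)$ has at least $51\ell$ other columns of $F(D)$ in its group. We prove the following claim by induction on $|G|$.

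\medskip\noindent\emph{Claim.} Let $|D|\le m$, and let $d,d'$ be adjacent feasible vectors for $G$ with row sums at most $\ell$. Suppose that every $j\in F(D)$ is full and has $d(j)=d'(j)=c_j$. Then $W(\mu(G,d),\mu(G,d'))\le6m+8$.

\medskip
The theorem follows from the case $m=0$ and Lemma~\ref{lem:line}(c). The claim is vacuous for $G=\emptyset$. For the inductive step, write $F=F(D)$.

\emph{First phase.} We expose the same cells in both matrices, delete them from $G$, and subtract the exposed entries from the line sums. Given the exposed entries, each matrix is uniform for its residual sums. We repeat the following steps while one of them applies.
\begin{itemize}
\item If some defect is a column, expose that column using Lemma~\ref{lem:line}(b). Exactly one entry disagrees. The defect moves to the row of that entry, or cancels the other defect if it is that row.
\item If both defects are rows and one of them still has cells outside the columns of $F$, expose only those cells, using the restriction of the coupling of Lemma~\ref{lem:line}(b). Either they all agree and the defect stays, or exactly one disagrees and the defect moves to its column.
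\end{itemize}
No cell in a column of $F$ is exposed, and no column of $F$ is ever a defect. A column that receives a disagreement in the second kind of step is exposed completely in the next step. Hence each column receives at most two disagreements, and this phase costs at most $4m$.

If the defects cancel, we couple the remaining entries identically. Otherwise we are left with cells $G'$ and sums $d_0+e_a$ and $d_0+e_b$, where $a$ and $b$ are rows whose remaining cells all lie in columns of $F$.

\emph{Second phase.} Let $\omega$ be the uniform law on the pairs $(j,A^*)$ with $j\in F$ and $A^*\in\Omega(G',d_0-e_j)$. Distances between laws on such pairs will refer to $A^*$.

Take a matrix with law $\mu(G',d_0+e_a)$, erase a uniformly chosen one from row $a$, and record its column $j$. Since the sum of row $a$ is fixed, the resulting pair has law $\omega_a=\omega(\,\cdot\mid A^*_{aj}=0)$. Define $\omega_b$ in the same way. The remaining cost is then at most
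\[
2+W(\omega_a,\omega)+W(\omega,\omega_b).
\]
Lemma~\ref{lem:light}, applied for each $j$, gives $\omega(A^*_{aj}=1)\le1/24$. If this probability is zero, then $\omega_a=\omega$. Otherwise $W(\omega_a,\omega)\le W(\omega_a,\bar\omega_a)/24$, where $\bar\omega_a=\omega(\,\cdot\mid A^*_{aj}=1)$.

To couple $\omega_a$ and $\bar\omega_a$, draw their recorded columns $j$ and $j'$ independently. Then expose the cells $(a,j)$ and $(a,j')$ in both matrices, at cost at most $2$. The residual laws are uniform on a common set of fewer than $|G|$ cells. Their line sums differ only at $a,j,j'$, by at most two at each. By Lemma~\ref{lem:line}(c) they are joined by at most three adjacent steps, and each step satisfies the hypotheses of the claim for $D\cup\{j,j'\}$. Therefore
\[
W(\omega_a,\bar\omega_a)\le2+3\,(6(m+2)+8)=18m+62.
\]
The same argument applies to $b$. The total cost is at most $4m+2+(18m+62)/12\le6m+8$.
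\end{proof}

\subsection{Sums of local functions}

We return to the random dataset $A$. In the rest of this section, each group has at least $(k+1)(104\ell+L)$ columns and is partitioned into \emph{blocks} of at most $L$ columns. Here $k=1$ and $L=1$ are allowed.

\begin{theorem}\label{thm:var}
For each nonempty set $J$ of at most $k$ blocks, let $f_J$ be a function of the columns in these blocks. Then
\[
\Var\Big(\sum_Jf_J\Big)\le2(k+1)10^k\sum_{J\cap J'\ne\emptyset}\E|f_Jf_{J'}|.
\]
\end{theorem}

\begin{proof}
Greedily color the blocks with $k+1$ colors, so that every group has at least $104\ell$ columns of each color. Assign each $J$ to a color that it does not use. This splits the sum into $k+1$ parts. By the Cauchy-Schwarz inequality, it suffices to prove the bound with constant $2\cdot10^k$ for one part $\Phi$, in which no $J$ contains, say, a red block.

Let $S$ contain each non-red block independently with probability $1/10$, and let $A_S$ denote the columns in these blocks. On functions of the grouped columns, define
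\[
\mathsf Pg=\E_S\big[\E[g\mid A_S]\big].
\]
This operator is an average of orthogonal projections, so it is self-adjoint.

Suppose that two datasets $A,A'$ differ in $x$ entries of the columns of $S$. Given these columns, the other columns are uniform with row sums that differ by at most $x$ in total. Every group retains its red columns. By Theorem~\ref{thm:coupling}, the two conditional laws are at $W$-distance at most $x+4x$. Since $\E_S[x]\le\rho(A,A')/10$, the operator $\mathsf P$ at least halves Lipschitz constants with respect to $\rho$. Every nonconstant eigenfunction therefore has eigenvalue at most $1/2$. It follows that
\[
\E_S\E\big[\Var(\Phi\mid A_S)\big]=\E[\Phi\,(\Phi-\mathsf P\Phi)]\ge\tfrac12\Var(\Phi).
\]

The variable $\hat\Phi=\sum_{J\subseteq S}10^{|J|}f_J$, formed from the terms of $\Phi$, is determined by $S$ and $A_S$. Hence the left side above is at most
\[
\E_S\E\big[(\hat\Phi-\Phi)^2\big]=\sum_{J,J'}\big(10^{|J\cap J'|}-1\big)\E[f_Jf_{J'}].
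\]
The terms with $J\cap J'=\emptyset$ vanish, and the bound follows.
\end{proof}

For a block $B$, let $u_B$ be the vector of row sums of $A$ within $B$. Let $\U$ be the $\sigma$-field generated by all the $u_B$ and the ungrouped columns. Given $\U$, the blocks are independent, and each is uniform for its own margins.

\begin{theorem}\label{thm:stein}
For each $k$-set $X$ of grouped columns, let $Z_X$ be any indicator determined by the columns of $X$. Put $Q'=\sum_XZ_X$, $\lambda'=\E[Q']$, $Q_B=\sum_{X\cap B\neq\emptyset}Z_X$, and
\[
\beta_1=\sum_B\E\big[\E[Q_B\mid\U]^2\big],\qquad\beta_2=\sum_B\E[Q_B(Q_B-1)].
\]
Then, with $C_k$ depending only on $k$,
\[
\|\Law(Q')-\Po(\lambda')\|\le C_k\sqrt{\frac{\beta_1+\beta_2}{\max(1,\lambda')}}.
\]
\end{theorem}

\begin{proof}
Assume $\lambda'>0$ and put $\bar\lambda=\max(1,\lambda')$. By \cite[Lemma~1.1.1]{BHJ}, the variation distance equals $\E[\lambda'g(Q'+1)-Q'g(Q')]$ for some function $g$ with $|g|\le\bar\lambda^{-1/2}$ and $|g(x+1)-g(x)|\le1/\bar\lambda$.

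Let $P_X=\E[Z_X\mid\U]$ and $\Lambda=\sum_XP_X$. Each $P_X$ depends only on the vectors $u_B$ of the blocks that meet $X$. Theorem~\ref{thm:var} therefore gives $\Var(\Lambda)=O_k(\beta_1)$, and so
\[
\big|\E[(\lambda'-\Lambda)g(Q'+1)]\big|=O_k\Big(\sqrt{\beta_1/\bar\lambda}\Big).
\]

Let $V_X$ be the sum of the $Z_{X'}$ such that no block meets both $X$ and $X'$. Conditional independence gives $\E[Z_Xg(V_X+1)]=\E[P_Xg(V_X+1)]$. Hence
\[
\big|\E[\Lambda g(Q'+1)-Q'g(Q')]\big|
\le\frac1{\bar\lambda}\sum_X\E\big[P_X(Q'-V_X)+Z_X(Q'-V_X-1)\big]
\le\frac{\beta_1+\beta_2}{\bar\lambda}.
\]
Add the two bounds, and recall that a variation distance is at most one.
\end{proof}

\section{Poisson Approximation Result}\label{sec:poisson}

From now on, $Z_X$ is the indicator defined in Section~\ref{sec:model}.

\begin{theorem}\label{thm:main}
There is an absolute constant $\gamma>0$, and for each $k\ge2$ a constant $C_k$, with the following property. For all feasible margins with transaction lengths at most $\ell$, and all thresholds $s_X\ge2$ determined by $R$ bands,
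\[
\|\Law(Q)-\Po(\lambda)\|\le C_k\left((R\ell b_1)^{\gamma}+\sqrt{b_2}\right).
\]
\end{theorem}

We will deduce this from Theorem~\ref{thm:stein}. The main task is to bound $\beta_1$, which requires two lemmas.

\subsection{Resampling a block}

Fix a set $T$ of rows, which we call \emph{marked}, and write $a_h=|A_h\cap T|$. In the application, $T$ is the set of transactions containing a $(k-1)$-itemset $Y$ on whose columns we have conditioned. Then $a_h$ is the support of $Y+h=Y\cup\{h\}$.

\begin{lemma}\label{lem:trade}
In a uniform matrix with any feasible margins, let $j\ne h$ and $1\le c_j\le c_h$. Then for every $s$,
\[
\Pr(a_j\ge s>a_h)\le\frac{c_j}{c_h}\,\Pr(a_h\ge s>a_j).
\]
In particular, $a_h$ stochastically dominates $a_j$.
\end{lemma}

\begin{proof}
Condition on all other columns. This determines the rows that contain both items and the rows that contain exactly one. Among the latter, $j$ takes a uniform subset of some fixed size $y$, and $h$ takes the remaining $x\ge y$. We may assume $x>0$, and then $y/x\le c_j/c_h$.

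Suppose $m$ of these $x+y$ rows are marked. The probability that $j$ takes $u$ marked ones is proportional to $\binom yu\binom x{m-u}$. Replacing $u$ by $m-u$ exchanges $a_j$ and $a_h$. For a possible value $u>m-u$, the ratio of the probabilities of $u$ and $m-u$ is
\[
\prod_{i=m-u}^{u-1}\frac{y-i}{x-i}\le\frac yx.\qedhere
\]
\end{proof}

Let $B$ be a set of $L$ columns and $j\in B$. Call a row \emph{shared} if it contains at least two items of $B\setminus\{j\}$. We say that $B$ is \emph{crowded at $j$} if, for some $h\in B\setminus\{j\}$, the shared rows make up more than a $1/L$ fraction of $A_h\cap T$ or more than a $1/L$ fraction of $A_h\setminus T$.

\begin{lemma}\label{lem:block}
There are absolute integers $K,L_0\ge2$ with the following property. Consider a uniform matrix with any feasible margins on a set $B$ of $L\ge L_0$ columns. Let $j$ be a column of least count, let $s\ge2$, and let $N=|\{h\in B:a_h\ge s\}|$. If $\Pr(a_j\ge s)\ge L^{-3/2}$, then
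\[
4L^{3/2}\,\Pr(a_j\ge s,\ B\text{ is crowded at }j)+L^K\,\Pr(N\ge2)\ge1.
\]
\end{lemma}

\begin{proof}
All implied constants are absolute, and $L$ is large. We may assume that both probabilities in the conclusion are below $L^{-3/2}/4$. Then the event
\[
\Ev=\{a_j\ge s,\ N=1,\ B\text{ is not crowded at }j\}
\]
has probability at least $L^{-3/2}/2$. Note that $c_h\ge c_j\ge s$ for all $h$. We show that $\Pr(N\ge2)\ge L^{-O(1)}$ by moving marked rows into a second column.

Let $h\in H\subseteq B\setminus\{j\}$. Call a row \emph{private} if it contains exactly one item of $H$. Condition on the columns outside $H$ and on all rows that are not private. The private rows of $h$ are then a uniform subset, of fixed size, of all private rows. Let $x$ and $z$ be the numbers of marked and unmarked private rows of $h$. Let $x'$ and $z'$ be the corresponding totals for $H\setminus\{h\}$. Under the conditioning, $x$ is hypergeometric and determines $z,x',z'$. For $0\le w\le\min(x',z)$,
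\begin{equation}\label{eq:ratio}
\frac{\Pr(x+w)}{\Pr(x)}=\frac{(x')_w}{(x+w)_w}\cdot\frac{(z)_w}{(z'+w)_w},
\end{equation}
where $(z)_w=z(z-1)\cdots(z-w+1)$.

Call an event $\Ev'\subseteq\Ev$ \emph{good} for $(H,h)$ if, for every outcome of the conditioning, each value of $x$ occurring on $\Ev'$ can be assigned an increment $w$ so that:
\begin{itemize}
\item $a_h+w\ge s$;
\item the ratio (\ref{eq:ratio}) is at least $L^{-O(1)}$;
\item at most $L$ values of $x$ have the same $x+w$.
\end{itemize}
The conditioning fixes column $j$ and $a_h-x$, so the value $x+w$ forces $N\ge2$. Thus $\Pr(N\ge2)\ge L^{-O(1)}\Pr(\Ev')$, and it suffices to find a good event of probability $L^{-O(1)}$. Put $\tau=2\ln L$.

\medskip
\emph{Case 1: $s\le10^4\tau$.} The sum $m=\sum_{h\in B}a_h$ is fixed by the margins, and $\E[a_j]\le m/L$ by Lemma~\ref{lem:trade}. By Lemma~\ref{lem:line}(a) and the Chernoff bound, $\Pr(a_j\ge y)\le(em/(Ly))^y$ for all $y>0$. Taking $y=s$ gives
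\begin{equation}\label{eq:m}
\Big(\frac m{Ls}\Big)^s\ge e^{-s}L^{-3/2}.
\end{equation}
Since $s\ge2$, this implies $m\ge sL^{1/4}/e\ge8s$. Taking $y=m/2$ now gives $\Pr(a_j\ge m/2)\le L^{-2}$.

Let $H=B\setminus\{j\}$. Let $\Ev'$ be the part of $\Ev$ on which $a_j<m/2$ and no column of $H$ has more unmarked private rows than $h$. For some $h$, this event has probability at least $L^{-5/2}/4$.

On $\Ev'$, every column of $H$ has fewer than $s<L$ marked rows. As $B$ is not crowded, these rows are all private. Thus $x=a_h$, $x'\ge m/2-s$ and $z'\le Lz$. Take $w=s-x$. Then $x'-w\ge m/4$. Also $z\ge(1-1/L)(c_h-x)>w-1$, so $z\ge w$. Using $(z)_w\ge(z/e)^w$ and (\ref{eq:m}), we see that the ratio (\ref{eq:ratio}) is at least
\[
\Big(\frac m{4s}\Big)^w\Big(\frac1{2eL}\Big)^w
\ge\min\Big\{1,\Big(\frac m{8eLs}\Big)^s\Big\}
\ge(8e^2)^{-s}L^{-3/2}\ge L^{-O(1)}.
\]
At most $s<L$ values of $x$ occur, so $\Ev'$ is good.

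\medskip
\emph{Case 2: $s>10^4\tau$.} Let $H=\{h,h'\}$ consist of any two columns other than $j$. Let $\bar a$ and $\sigma^2$ be the mean and variance of $a_h$. Lemma~\ref{lem:line}(a), applied to $T$ and to its complement, gives $\sigma^2\le\min(\bar a,c_h-\bar a)$. With $y=\sigma\sqrt{2\tau}+\tau$, Bernstein's inequality gives $\Pr(|a_h-\bar a|\ge y)\le2L^{-2}$. On the other hand, $\Pr(a_h\ge s)\ge L^{-3/2}$ by Lemma~\ref{lem:trade}. Therefore $s<\bar a+y$.

Let $\Ev'$ be the part of $\Ev$ on which $|a_h-\bar a|<y$, the analogous bound holds for $h'$, and $z\ge z'$. After exchanging $h$ and $h'$ if necessary, $\Pr(\Ev')\ge L^{-3/2}/8$.

Put $\zeta=\min(s,z+z')$, a quantity fixed by the conditioning. On $\Ev'$ we have $a_h<s$, and $c_h-a_h\le2z$ because $B$ is not crowded. Hence $\sigma^2\le2\zeta+y$, and
\[
y\le2\sqrt{\tau\zeta}+\sqrt{2\tau y}+\tau\le2\sqrt{\tau\zeta}+y/2+2\tau.
\]
Since $s-a_h\le2y$, and the same reasoning applies to $h'$, both $s-a_h$ and $s-a_{h'}$ lie between $1$ and
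\[
w_0=\big\lfloor8\sqrt{\tau\zeta}+8\tau\big\rfloor\le s/8.
\]

Take $w=\min(w_0,z)$. If $w=w_0$, then $a_h+w\ge s$. If $z<w_0$, then $\zeta\le2z$ forces $z\le144\tau$. In that case $c_h-a_h<L$, all unmarked rows of $h$ are private, and $a_h+w=c_h\ge s$. The map $x\mapsto x+w$ is a translation except at $O(\tau)$ values, so it is at most $L$-to-one.

It remains to bound (\ref{eq:ratio}). We have $x\ge(1-1/L)(s-w_0)\ge s/2$ and $x'=x+a_{h'}-a_h\ge x-w_0\ge w$. The first factor is therefore at least
\[
(1-4w_0/s)^w\ge\exp(-8w_0^2/s)\ge e^{-O(\tau)}.
\]
The second factor is at least $(z)_w/(z+w)_w\ge\exp(-3w^2/z)$. Indeed, for $w\le z/2$ each of its $w$ terms is at least $e^{-2w/z}$, and for $z/2<w\le z$ their product is at least $\binom{2w}{w}^{-1}\ge4^{-w}$. Finally $w^2/z=O(\tau)$: if $z\le\tau$ use $w\le z$, and otherwise use $w_0\le20\sqrt{\tau z}$. Thus $\Ev'$ is good.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

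We write $\lesssim$ for inequality up to a factor depending only on $k$. Put $\epsilon=R\ell b_1$, which we may assume positive, and set
\[
L=\lfloor\epsilon^{-1/(K+10)}\rfloor,\qquad M=\ell L^{K+7},\qquad\gamma=\frac1{4(K+10)}.
\]
By increasing $C_k$, we may assume that $L$ exceeds any given constant depending on $k$. Groups of $M$ or $M-L$ columns are then large enough for Theorems~\ref{thm:var} and~\ref{thm:stein}.

Let $\lambda_j=\sum_{X\ni j}p_X$, so that $\sum_j\lambda_j^2\le kb_1$. Suppose $h<j$ lie in the same band, and let $Y$ be a $(k-1)$-set containing neither. Then $s_{Y+h}=s_{Y+j}$. Applying Lemma~\ref{lem:trade} conditionally on the columns of $Y$, we obtain
\begin{equation}\label{eq:mono}
p_{Y+j}\le p_{Y+h},\qquad p_{Y+j}\le\frac{c_j}{c_h}\,p_{Y+h}+\E[Z_{Y+j}Z_{Y+h}].
\end{equation}
In particular, $\lambda_h-\lambda_j=\sum_Y(p_{Y+h}-p_{Y+j})$ is a sum of nonnegative terms.

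\paragraph{Step 1: forming the groups.}
The \emph{head} of a band consists of its first $M$ items, or of the whole band if it is smaller. Let $\eta$ be the sum of $\lambda_j$ over all heads. By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:eta}
\eta\le\sqrt{RMkb_1}\lesssim L^{-3/2}.
\end{equation}

In a band with more than $M$ items, let $h$ be the last item of the head. Divide the later items into classes according to the interval $(2^{-i-1}c_h,2^{-i}c_h]$, $i\ge0$, that contains their count. Split each class into groups of exactly $M$ consecutive items, leaving fewer than $M$ items over. The leftover items $j$ of the band satisfy $\sum_jc_j/c_h\le2M$, and the sum of $M\lambda_h$ over these bands is at most $\eta$.

Let $Q'$, $\lambda'$ and $b_2'$ be defined like $Q$, $\lambda$ and $b_2$, using only itemsets of grouped items. Itemsets that meet a head contribute at most $\eta$ to $\lambda$. To those that avoid the heads but contain a leftover item, we apply the second inequality of (\ref{eq:mono}). This gives $\lambda-\lambda'\le3\eta+b_2$. Moreover,
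\begin{equation}\label{eq:discard}
\|\Law(Q)-\Po(\lambda)\|\le2(\lambda-\lambda')+\|\Law(Q')-\Po(\lambda')\|.
\end{equation}

From now on, all itemsets consist of grouped items. Partition each group uniformly at random into blocks of exactly $L$ items, independently of $A$ and of the other groups. We write $\E_\pi$ for the average over this partition. Two given items share a block with probability at most $L/M$.

\paragraph{Step 2: bounding $\beta_2$.}
For a group $\Gamma$, let $Q_\Gamma=\sum_X|X\cap\Gamma|Z_X$. A block that meets both $X$ and $X'$ contains either a common item of the two, or two distinct items, one from each. Hence
\[
\E_\pi[\beta_2]\le kb_2'+\frac LM\sum_\Gamma\E[Q_\Gamma^2].
\]
We have $\E[Q_\Gamma]^2\le M\sum_{j\in\Gamma}\lambda_j^2$. Theorem~\ref{thm:var}, used with blocks of one column, gives $\sum_\Gamma\Var(Q_\Gamma)\lesssim\lambda'+b_2'$. Since $Lb_1\le1/L$, we conclude that
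\begin{equation}\label{eq:beta2}
\E_\pi[\beta_2]\lesssim b_2'+(1+\lambda')/L.
\end{equation}

\paragraph{Step 3: resampling one block.}
Let $\E_B$ and $\Pr_B$ denote expectation and probability given all columns outside $B$. For a $(k-1)$-set $Y$ disjoint from $B$, put
\[
N(Y,B)=\sum_{h\in B}Z_{Y+h},\qquad\nu(Y,B)=\E_B[N(Y,B)].
\]
Let $\Theta=\sum_B\sum_Y\E[\nu(Y,B)^2]$. We claim that
\begin{equation}\label{eq:theta}
\E_\pi[\Theta]\lesssim L^{-1/2}(1+\lambda'+b_2').
\end{equation}

Let $j$ be the last item of $B$, and let $p=\E_B[Z_{Y+j}]$. Lemma~\ref{lem:trade} shows that $\xi=\nu-Lp$ is nonnegative. If $p<L^{-3/2}$, then $\nu^2\le L^{-1/2}\nu+L\xi$. Otherwise we use $\nu^2\le L^2$ and apply Lemma~\ref{lem:block}, marking the rows that contain $Y$. In both cases,
\[
\nu^2\le L^{-1/2}\nu+L\xi+L^{K+2}\,\Pr_B(N(Y,B)\ge2)+4L^{7/2}\,\Pr_B(Z_{Y+j}=1,\ B\text{ is crowded at }j).
\]
We take expectations, sum over $Y$ and $B$, and average over the partition.

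The first term contributes at most $kL^{-1/2}\lambda'$.

For the second term, (\ref{eq:mono}) gives $\sum_Y\E[\xi]\le\sum_{h\in B}(\lambda_h-\lambda_j)$. The groups are disjoint intervals, and $\lambda_j$ is nonincreasing within each band. So the sum over the blocks telescopes:
\[
\sum_B\sum_Y\E[\xi]\le M\sum_\Gamma\Big(\max_{h\in\Gamma}\lambda_h-\min_{h\in\Gamma}\lambda_h\Big)\le\eta.
\]
By (\ref{eq:eta}), this term contributes at most $L\eta\lesssim L^{-1/2}$.

The event $N(Y,B)\ge2$ requires two frequent itemsets $Y+h$ and $Y+h'$ with $h,h'$ in the same block. Thus the third term contributes at most $L^{K+2}(L/M)b_2'\le b_2'/L$.

For the fourth term, fix $A$, $Y$ and $j$, and consider the random block of $j$. Given that $h\ne j$ is in this block, each row of $A_h$ is shared with probability at most $\ell L/M$. By Markov's inequality and a union bound over the members $h$, the block is crowded at $j$ with probability at most $2\ell L^3/M$. So this term contributes at most $8k\lambda'\ell L^{13/2}/M\lesssim L^{-1/2}\lambda'$. This proves (\ref{eq:theta}).

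\paragraph{Step 4: bounding $\beta_1$.}
For a set $J$ of blocks, let $N_J$ be the sum of the $Z_X$ such that $X$ meets exactly the blocks of $J$. Then $Q_B=\sum_{J\ni B}N_J$. Given $\U$, the blocks form a product space, and $\E_B$ averages over one coordinate. For $|J|=k$, put
\[
N_J^*=\prod_{B\in J}(I-\E_B)\,N_J.
\]
If $B\in J$, this is the component indexed by $J$ in the Hoeffding decomposition of $Q_B$ (see \cite{ES}). The components are orthogonal, so
\[
\E[Q_B^2]\ge\E\big[\E[Q_B\mid\U]^2\big]+\sum_{J\ni B,\ |J|=k}\E[(N_J^*)^2].
\]
The operators $\E_B$ are commuting orthogonal projections, and $N_J^2\ge N_J$. Therefore
\[
\E[(N_J^*)^2]\ge\E[N_J]-\sum_{B\in J}\E\big[(\E_BN_J)^2\big].
\]
Combining these two inequalities and summing over the blocks, we get
\begin{equation}\label{eq:hoeffding}
\beta_1\le\beta_2+k\sum_{|J|<k}\E[N_J]+k\sum_{|J|=k}\sum_{B\in J}\E\big[(\E_BN_J)^2\big].
\end{equation}
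The average of $\sum_{|J|<k}\E[N_J]$ over the partition is at most $k^2(L/M)\lambda'$.

In the last sum of (\ref{eq:hoeffding}), $\E_BN_J=\sum_Y\nu(Y,B)$, where $Y$ takes one item from each block of $J\setminus\{B\}$. Expand the square. The diagonal terms add up to at most $\Theta$. A term $\nu(Y,B)\nu(Y',B)$ with $Y\ne Y'$ appears only if a fixed item of $Y'\setminus Y$ shares a block with an item of $Y$. Given that $B$ is a block, this has probability at most $2kL/M$, and the term itself does not depend on the rest of the partition. Also, the sum of $\nu(Y,B)$ over all $Y$ is at most $\E_BQ_B$. Hence the off-diagonal terms contribute on average at most
\[
\frac{2kL}M\,\E_\pi\Big[\sum_B\E[Q_B^2]\Big]\le\frac{2kL}M\big(k\lambda'+\E_\pi[\beta_2]\big).
\]
Together with (\ref{eq:beta2}) and (\ref{eq:theta}), this gives
\begin{equation}\label{eq:total}
\E_\pi[\beta_1+\beta_2]\lesssim L^{-1/2}(1+\lambda')+b_2'.
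\end{equation}

Apply Theorem~\ref{thm:stein} to a partition for which $\beta_1+\beta_2$ is at most its average. We obtain $\|\Law(Q')-\Po(\lambda')\|\lesssim L^{-1/4}+\sqrt{b_2}$. We may assume $b_2\le1$, so the theorem follows from (\ref{eq:eta}), (\ref{eq:discard}) and the bound $\lambda-\lambda'\le3\eta+b_2$. \qed

\subsection{Pairs in transactions of equal length}

In the following case no joint probabilities are needed.

\begin{theorem}\label{thm:pairs}
Let $k=2$, and let every transaction have length $\ell$. Suppose that the item counts take $R$ distinct values, and that $s_X\ge2$ depends only on the counts of the items of $X$. Then, for an absolute constant $C$,
\[
\|\Law(Q)-\Po(\lambda)\|\le C(R\ell b_1)^{\gamma}.
\]
In particular, if $p_X\le\theta/\binom n2$ for all $X$, the distance is at most $C(4\theta^2R\ell/n)^{\gamma}$.
\end{theorem}

\begin{proof}
Take one band for each distinct count, and keep the notation of the previous proof. Each band has fewer than $M$ leftover items, so $\lambda-\lambda'\le2\eta$. By (\ref{eq:discard}), (\ref{eq:total}) and Theorem~\ref{thm:stein}, it suffices to show that $b_2'\lesssim L^{-1/2}(1+\lambda')$.

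Two distinct overlapping pairs involve three items, which lie in three different blocks with probability at least $1/2$. Given $\U$ and a column $A_y$, the variables $N(\{y\},B)$ for $B\not\ni y$ are independent, with means $\nu(\{y\},B)$. Therefore
\[
b_2'\le2\,\E_\pi\sum_y\E\Big[\Big(\sum_{B\not\ni y}\nu(\{y\},B)\Big)^2\Big].
\]

Now condition on $A_y$ alone. All rows have the same length, so the law of $A$ is invariant under permutations of the rows. Hence $\E[\sum_{X\ni y}Z_X\mid A_y]$ does not depend on $A_y$, and the inner sum has conditional mean at most $\lambda_y$.

The other columns are uniform for their residual margins, and $\nu(\{y\},B)$ is a function of $u_B$. Remove the block of $y$ from its group and apply Theorem~\ref{thm:var} with $k=1$. The conditional variance of the inner sum is at most $40\sum_B\E[\nu(\{y\},B)^2\mid A_y]$. By (\ref{eq:theta}),
\[
b_2'\lesssim b_1+\E_\pi[\Theta]\lesssim L^{-1/2}(1+\lambda'+b_2').
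\]
For large $L$, the last term can be absorbed into the left side. The final assertion follows from $b_1\le\sum_j\lambda_j^2\le4\theta^2/n$.
\end{proof}

Suppose in addition that all item counts are equal, and use a single threshold $s\ge2$. Then $R=1$ and we can take $\theta=\lambda$. The largest support of a pair is thus below $s$ with probability $e^{-\lambda}+O((\lambda^2\ell/n)^\gamma)$. For bounded $\lambda$ the error vanishes whenever $\ell=o(n)$, for any number of transactions.

\section{A Procedure for Testing the Number of Frequent Itemsets}\label{sec:test}

Theorem~\ref{thm:main} allows the Poisson comparisons of \cite[Procedure~2]{KMPPUV} to be made against swap randomization. Using only the margins of the observed dataset, choose thresholds $s_1,\dots,s_m\ge2$ and levels $\alpha_1,\dots,\alpha_m$ with sum $\alpha$. Let $q_i$ be the observed number of $k$-itemsets of support at least $s_i$. Flag $s_i$ if a Poisson variable of mean $\lambda(s_i)$ is at least $q_i$ with probability at most $\alpha_i$.

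\begin{corollary}
Under swap randomization, the probability that some threshold is flagged is at most
\[
\alpha+C_k\sum_{i=1}^m\Big((\ell\,b_1(s_i))^\gamma+\sqrt{b_2(s_i)}\Big).
\]
\end{corollary}

\begin{proof}
The $i$-th rejection region has Poisson probability at most $\alpha_i$. Apply Theorem~\ref{thm:main} with $R=1$, and take a union bound.
\end{proof}

A common threshold overlooks itemsets of rare items, and the bands remove this limitation. Let $s_X$ be the least $s\ge2$ such that the support of $X$ reaches $s$ with probability at most $\theta/\binom nk$. By symmetry, $s_X$ depends only on the counts of the items of $X$. Theorem~\ref{thm:main} then applies with $R$ equal to the number of distinct counts, and we have $\lambda\le\theta$ and $b_1\le k^2\theta^2/n$. Consequently, for every $q$,
\[
\Pr(Q\ge q)\le\Pr(\Po(\theta)\ge q)+C_k\Big((k^2\theta^2R\ell/n)^\gamma+\sqrt{b_2}\Big).
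\]
For pairs in transactions of equal length, Theorem~\ref{thm:pairs} removes the term $\sqrt{b_2}$.

These guarantees concern the hypothesis that the whole dataset is random given its margins. We make no claim about the false discovery rate when only part of it is.

\section{Conclusions}\label{sec:concl}

Fixing both margins of a dataset makes disjoint itemsets dependent. We have shown that, for $k\ge2$ and a threshold $s\ge2$, the number of frequent $k$-itemsets is nevertheless approximately Poisson as soon as $\ell b_1$ and $b_2$ are small. The order of the factor $\ell$ is optimal in a criterion of this form. Theorems~\ref{thm:var} and~\ref{thm:stein} do not refer to supports, so they can be applied to other patterns that involve a bounded number of grouped items.

Three problems remain open. Our exponent $\gamma$ is very small, and we do not know the best one. For dense datasets, where $\ell$ is of order $n$, the example of Section~\ref{sec:example} shows that some further hypothesis is needed, and it would be useful to identify one. Finally, $\lambda$, $b_1$ and $b_2$ are expectations under swap randomization, and we give no closed form for them in terms of the margins.

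\begin{thebibliography}{99}

\bibitem{AHH} O.~Angel, R.~van der Hofstad, and C.~Holmgren. Limit laws for self-loops and multiple edges in the configuration model. arXiv:1603.07172.

\bibitem{AGG} R.~Arratia, L.~Goldstein, and L.~Gordon. Poisson approximation and the Chen-Stein method. \emph{Statistical Science}, 5:403--434, 1990.

\bibitem{BHJ} A.~D. Barbour, L.~Holst, and S.~Janson. \emph{Poisson Approximation}. Oxford University Press, 1992.

\bibitem{BBL} J.~Borcea, P.~Br\"and\'en, and T.~M. Liggett. Negative dependence and the geometry of polynomials. \emph{J. Amer. Math. Soc.}, 22:521--567, 2009.

\bibitem{Chen} M.-F. Chen. Trilogy of couplings and general formulas for lower bound of spectral gap. In \emph{Probability Towards 2000}. Springer, 1998.

\bibitem{CCZ} X.~Chen, Z.~Chen, and X.~Zhang. Degree-free spectral independence for log-concave Holant measures. arXiv:2609.18835.

\bibitem{CG} Z.~Chen and Y.~Gu. Fast sampling of $b$-matchings and $b$-edge covers. In \emph{Proc. SODA}, 2024.

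\bibitem{ES} B.~Efron and C.~Stein. The jackknife estimate of variance. \emph{Annals of Statistics}, 9:586--596, 1981.

\bibitem{FQW} W.~Fu, Q.~Qin, and G.~Wang. Spectral gap for the binary fixed-margin swap chain. arXiv:2606.22636.

\bibitem{GMMT} A.~Gionis, H.~Mannila, T.~Mielik\"ainen, and P.~Tsaparas. Assessing data mining results via swap randomization. In \emph{Proc. KDD}, 2006.

\bibitem{HPG} S.~Hanhij\"arvi, K.~Puolam\"aki, and G.~C. Garriga. Multiple hypothesis testing in pattern discovery. arXiv:0906.5263.

\bibitem{IZ} M.~Isaev and M.~Zhukovskii. On the maximum number of common neighbours in dense random regular graphs. arXiv:2312.15370.

\bibitem{KMPPUV} A.~Kirsch, M.~Mitzenmacher, A.~Pietracaprina, G.~Pucci, E.~Upfal, and F.~Vandin. An efficient rigorous approach for identifying statistically significant frequent itemsets. arXiv:1002.1104. Also in \emph{J. ACM}, 59(3), 2012.

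\bibitem{LMT} J.~Larkin, B.~D. McKay, and F.~Tian. Subgraphs in random graphs with specified degrees and forbidden edges. arXiv:2510.24276.

\bibitem{McKay} B.~D. McKay. Subgraphs of random graphs with specified degrees. \emph{Congressus Numerantium}, 33:213--223, 1981.

\bibitem{PP} R.~Pemantle and Y.~Peres. Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. \emph{Combin. Probab. Comput.}, 23:140--160, 2014.

\bibitem{TY} K.~Tikhomirov and P.~Youssef. Sharp Poincar\'e and log-Sobolev inequalities for the switch chain on regular bipartite graphs. \emph{Probab. Theory Related Fields}, 185, 2023.

\bibitem{Wagner} D.~G. Wagner. Multivariate stable polynomials: theory and applications. \emph{Bull. Amer. Math. Soc.}, 48:53--84, 2011.

\end{thebibliography}

\end{document}
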